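\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\alg}[1]{\texttt{#1}}

\title{One Local Subgraph for Every Diffusion:\\
Output-Sensitive Columns of the Matrix Exponential\\ on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be the random-walk matrix of an undirected, unweighted graph. We show that whenever a column of $\exp\{t(P-I)\}$ is localized in the 1-norm, it can be computed locally. If some set of nodes spanning $E$ edges carries all but $\eps/10$ of the column, then a deterministic algorithm, which is not told the set, reaches error $\eps$ in $(1+E)^{1+o(1)}\polylog((2+t)/\eps)$ arithmetic operations. Nothing is assumed about the degrees.

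This follows from a theorem about all diffusions at once. Given a seed $c$ and a volume budget $V$, we select one set of columns of $P$ in work $V^{1+o(1)}\poly(\eta^{-1}\log(1/\xi))$. For every power series $f$ with nonnegative coefficients summing to one, these columns approximate $f(P)e_c$ with 1-norm error at most $1+\eta$ times that of the best vector supported on volume $V$, plus $\xi$. On directed graphs we prove that a loss exponential in $t$, in accuracy or in work, is unavoidable.
\end{abstract}

\section{Introduction}\label{sec:int}

A column of the matrix exponential of a network ranks the nodes around a seed, and such rankings are used in link prediction and community detection. The column is dense, but a small number of its entries often hold nearly all of its mass. This paper is about the cost of approximating
\[
h=\exp\{t(P-I)\}e_c=e^{-t}\exp\{tP\}e_c
\]
in the 1-norm, measured against the size of that significant part. Gleich and Kloster~\cite{GK} posed the goal of an algorithm whose running time is proportional to the number of large entries. They judged their methods against the error curve obtained by sorting the exact column and keeping its $z$ largest entries.

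To fix notation, let $A$ be the adjacency matrix of a finite graph without isolated nodes. Let $d$ be its vector of degrees, $D=\operatorname{diag}(d)$, and $P=AD^{-1}$. \emph{Except in Section~\ref{sec:dir}, the graph is simple, undirected and unweighted.} For a set $S$ of nodes we write $x(S)=\sum_{v\in S}x_v$ and $\vol(S)=d(S)$. The vector $[x]_z$ keeps the $z$ largest entries of $x$.

An algorithm starts with the label of the seed $c$. It may ask for the degree or the $i$th neighbor of any node it has seen, and it does not know the size of the graph. \emph{Work} counts these queries and operations on exact real numbers. A bound $V^{1+o(1)}$ means $O(V^{1+\kappa})$ for every fixed $\kappa>0$.

\subsection{Previous work}

For $t=1$, Gleich and Kloster~\cite{GK} proved a sublinear work bound in the 1-norm when the ranked degrees follow a power law and the maximum degree is small enough. Gleich, Kloster and Nassar~\cite{GKN} carried this over to PageRank. These bounds are functions of the degree sequence, so they do not improve when the particular column is more localized than the degrees predict. The experiments in~\cite{GKN} suggest that this is common.

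Most other local methods control the error at a node $v$ by $\rho d_v$. For the heat kernel such methods appear in~\cite{KG,TEA}, and truncated walks go back to Spielman and Teng~\cite{ST}. For PageRank the classical method is that of Andersen, Chung and Lang~\cite{ACL}. Its dependence on the teleportation parameter was recently improved in~\cite{WY,CWY,Zhou}. Li, Xu, Yang and Zhou~\cite{LXYZ} then obtained work $\rho^{-1-o(1)}$, assuming idealized linear solves. To get 1-norm error $\eps$ on a set of volume $V$ from such a guarantee one takes $\rho\approx\eps/V$. The resulting bounds are at least $V/\eps$, although the answer has at most $V$ entries.

Monte Carlo methods~\cite{CS} adapt to the column, but their cost is polynomial in $1/\eps$. Error bounds in terms of the best sparse approximation are known for certain linear systems. Examples are adaptive wavelet methods~\cite{CDD} and randomly sparsified Richardson iteration~\cite{WW}, with constants that depend on the conditioning. Finally, Orecchia, Sachdeva and Vishnoi~\cite{OSV} compute $h$ with polylogarithmic dependence on $t$ and $1/\eps$, but they read the whole graph.

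\subsection{Our contributions}

We obtain almost the same bound as this global method, with the whole graph replaced by the subgraph on the large entries of $h$.

The main result, Theorem~\ref{thm:main}, covers every \emph{diffusion}
\[
x=f(P)e_c,\qquad f(s)=\sum_{k\ge0}w_ks^k,\qquad w_k\ge0,\qquad \sum_kw_k=1 .
\]
Given a budget $V$ and accuracies $\eta$ and $\xi$, the algorithm \alg{select} finds a set $U$ of nodes in work $V^{1+o(1)}\poly(\eta^{-1}\log(1/\xi))$. Using only the columns of $P$ indexed by $U$ gives an error of at most
\[
(1+\eta)\min_{\vol(S)\le V}x(S^c)+\xi .
\]
The minimum is the least error of any vector supported on volume $V$. The algorithm is not given $f$. One set therefore serves the heat kernel at all times, PageRank at all teleportation parameters, and every power $P^k$.

For the exponential this has three consequences (Section~\ref{sec:exp}).
\begin{itemize}[noitemsep]
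\item The sorted output follows the optimal error curve to within a factor $1+\eta$ and an additive $\xi$. This holds for every $z$ such that the $z$ largest entries of $h$ have total degree at most $V$.
\item Given only $t$ and $\eps$, the algorithm \alg{lexpm} reaches error $\eps$ in work $(1+E)^{1+o(1)}\polylog((2+t)/\eps)$. Here $E$ counts the edges \emph{inside} any set that carries all but $\eps/10$ of $h$. On graphs of bounded arboricity, which may have arbitrarily large hubs, this is almost linear in the number of large entries.
\item The same bound holds with $E$ replaced by the number of queries made on this input by any deterministic algorithm that guarantees error $\eps/10$ on all graphs.
\end{itemize}

The difficulty is that localization describes the random walk at a single time, whereas an algorithm has to follow the whole walk. The fast local solvers that are available handle walks of geometric length, which may run far beyond that time. We use a maximal inequality to show that localization at one time confines the entire earlier path (Lemma~\ref{lem:hull}). We then show that the confinement persists slightly into the future, with a \emph{relative} error bound (Lemma~\ref{lem:reg}). This leaves just enough room to replace a fixed time by a sum of polylogarithmically many geometric times.

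Each geometric stage uses a local PageRank solver (Lemma~\ref{lem:spread}). The almost-linear bound for that problem is due to~\cite{LXYZ}, and we claim no novelty for it. We need arbitrary starting vectors, inexact solves and a two-sided bound on the residual, so we include a full proof.

For directed graphs, Section~\ref{sec:dir} gives an error bound for the method \alg{expmimv} of~\cite{GK}, whose accuracy was left open there. The bound loses a factor $e^t-1$, and we show that some exponential loss is necessary. Our results are asymptotic. The hidden powers of the logarithms are large, and we report no experiments.

\section{Background}\label{sec:bkg}

\subsection{Diffusions and Exit Times}

Let $X_0=c,X_1,\dots$ be the random walk, so that $X_k$ has distribution $P^ke_c$. For a set $Z$ of nodes put
\[
\tau_Z=\min\{k\ge0:X_k\notin Z\},\qquad F_Z(k)=\Pr[\tau_Z\le k].
\]
Let $P_U$ be $P$ with the columns outside $U$ set to zero, and let $P[U]$ be the principal submatrix on $U$. The vector $P_U^ke_c$ counts the walks with $X_0,\dots,X_{k-1}\in U$. Hence $\hat x=f(P_U)e_c$ satisfies $0\le\hat x\le x=f(P)e_c$, and
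\begin{align}
(x-\hat x)(S)&=\sum_{k\ge0}w_k\Pr[\tau_U<k,\ X_k\in S],\label{eq:errS}\\
\|x-\hat x\|_1&=1-\one^T\hat x=\sum_{k\ge0}w_{k+1}F_U(k).\label{eq:err}
\end{align}
The error can thus be read off from the missing mass, as in the finite state projection method~\cite{MK}.

\subsection{Coordinate Relaxation}

Fix $\beta\in[0,1)$. For $r\ge0$, we call $r'$ a \emph{relaxation of $r$ on $Y$} if
\[
r'=r-(I-\beta P)u\ge0\quad\text{for some $u\ge0$ supported on $Y$.}
\]
A push or Gauss--Southwell step is the case $|Y|=1$. Relaxations compose by adding their vectors $u$. They never increase the mass, because $\|r'\|_1=\|r\|_1-(1-\beta)\|u\|_1$.

If $r$ is supported on $C$, the choice $u=(I-\beta P[C])^{-1}r$ removes the residual from all of $C$. We write $H_Cr$ for the result. The map $H_C$ is linear, and $H_Ce_v$ is nonnegative with mass at most one.

\subsection{Results We Use}

\begin{fact}[Deterministic solver~\cite{CGLNPS}]\label{fact:solve}
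Let $M$ be a positive definite, symmetric, diagonally dominant matrix with condition number at most $\kappa$. Given $b$ and $\delta\in(0,1/2]$, a deterministic algorithm finds $y$ with $\|My-b\|_2\le\delta\|b\|_2$ in work $\nnz(M)^{1+o(1)}\polylog(\kappa/\delta)$.
\end{fact}

\begin{fact}[{Exponentials from linear systems~\cite{OSV}, \cite[proof of Theorem 6.8]{SV}}]\label{fact:exp}
Let $L$ be symmetric positive semidefinite. The vector $\exp\{-L\}b$ can be computed deterministically to 2-norm error $\delta\|b\|_2$ with $\polylog(1/\delta)$ vector operations and approximate solves. The solves are with $I+L/k$ for an integer $1\le k=O(\log(1/\delta))$, and need relative accuracy $\exp(-\polylog(1/\delta))$.
\end{fact}

\begin{fact}[Maximal inequality~\cite{Rota,Starr}]\label{fact:max}
Let $Q=P^T$ and $\|\phi\|_d^2=\sum_vd_v\phi(v)^2$. For $\phi\ge0$, the entrywise supremum satisfies $\|\sup_{j\ge0}Q^{2j}\phi\|_d\le2\|\phi\|_d$.
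\end{fact}

\begin{fact}[Sums of geometric variables~\cite{Janson}]\label{fact:geo}
Let $N$ be a sum of $m$ independent, identically distributed geometric variables on $\{1,2,\dots\}$, and let $\ell=\mathbb EN$. For $0<\gamma<1$, each of $\Pr[N\le(1-\gamma)\ell]$ and $\Pr[N\ge(1+\gamma)\ell]$ is at most $\exp(-m\gamma^2/4)$.
\end{fact}

\section{Algorithms}\label{sec:alg}

We present three procedures. The first, \alg{spread}, relaxes a residual until it is thinly spread. The second, \alg{select}, calls it repeatedly to choose the set $U$. The third, \alg{lexpm}, evaluates the exponential on $U$. Table~\ref{tab:par} lists their parameters.

\begin{table}[ht]
\centering
\caption{Parameters derived from $V\ge1$, $\eta\in(0,1]$ and $\xi\in(0,1/2]$.}\label{tab:par}
\smallskip
\begin{tabular}{ll}\toprule
$\alpha=\eta/6,\quad\delta=\xi/8$ & relative and absolute tolerances\\
$W=8V/\alpha^2$ & volume of a confining set\\
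$J=\lceil\log_2((1+\sqrt W)/\delta)\rceil$ & polynomial degree in Lemma~\ref{lem:reg}\\
$\theta=\alpha/(24J^2),\quad\gamma=\theta/4$ & relative resolution in time\\
$m=\lceil4\gamma^{-2}\ln(1/\delta)\rceil$ & maximum number of stages\\
$B,\quad\Lambda=\log_2B+2$ & $B$ is the least power of two with $B\ge2\Lambda W/\alpha$\\
$K=2^{\lceil\sqrt{\log_2B}\,\rceil}$ & ratio between levels of the recursion\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Spreading a Residual}

Throughout, $1/(1-\beta)\le B^2$. We first need an inexact version of $H_C$ that is still a relaxation. Its proof is in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:sweep}
Let $r\ge0$ be supported on $C$, with $\vol(C)\le B$. In work $\vol(C)^{1+o(1)}\polylog B$ one can compute a relaxation $r'$ of $r$ on $C$ such that $r'\le H_Cr+q$ for some $q\ge0$ with $\|q\|_1\le\|r\|_1/(4\Lambda)$.
\end{lemma}

We call this operation a \emph{sweep} of $C$. The procedure $\alg{spread}(r,\rho)$ runs \emph{phases} for as long as $\|r\|_1>\rho$. A phase records $\mu=\|r\|_1$ and starts with an empty set $C$ and a new vector $s=0$ of settled mass. It repeats the following \emph{round} until $\|r\|_1\le\mu/2$.
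\begin{enumerate}[noitemsep]
\item Replace $r$ by the residual returned by $\alg{spread}(r,K\rho)$.
\item For each $v\notin C$ with $r_v>0$, move $\min\{r_v,\rho d_v-s_v\}$ from $r_v$ to $s_v$. If now $s_v=\rho d_v$, add $v$ to $C$.
\item The vector $r$ is now supported on $C$. If it is nonzero, sweep $C$.
\end{enumerate}
The returned residual is the final $r$ plus the vectors $s$ of all phases. The procedure also returns the accumulated relaxation vector $u$ and the union $Y$ of the sets $C$. Step 2 is the filling rule of the divisible sandpile~\cite{LP}.

\subsection{Selecting the Columns}

The procedure $\alg{select}(c,V,\eta,\xi)$ begins with a breadth-first search from $c$, abandoned as soon as the volume would exceed $W$. If the search exhausts the component of $c$, that component is returned.

Otherwise we consider a list of \emph{clocks}. A clock $(M,\beta)$ stands for a walk whose length is a sum of $M$ geometric variables of mean $1/(1-\beta)$. The list consists of
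\begin{itemize}[noitemsep]
\item the clocks $(M,0)$ for $1\le M\le m$, and
\item the clocks $(m,1-(1+\gamma)^{-j})$ for all integers $j\ge1$ with $m(1+\gamma)^j\le2W^2/\alpha$.
\end{itemize}
All of them have $1/(1-\beta)\le B^2$. For each clock, set $y_0=e_c$ and perform the following \emph{stage} for $i=1,\dots,M$.
\begin{enumerate}[noitemsep]
\item Set $r=y_{i-1}$.
\item While $\|r\|_1>\delta/m$: put $\mu=\|r\|_1$, replace $r$ by the residual of $\alg{spread}(r,\mu/B)$, and leave the loop if now $\|r\|_1\ge\mu/2$.
\item Let $r_i$ be the final residual and $u_i$ the sum of the relaxation vectors of this stage. Discard $r_i$ and set $y_i=(1-\beta)Pu_i$.
\end{enumerate}
The output $U$ is the union of the sets $Y$ returned by all these calls. Mass is discarded only when it is negligible or when it is thinly spread \emph{relative to its own total}. This is why the algorithm does not need to know the optimal error.

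\subsection{Approximating the Exponential}

The next lemma is a routine use of Facts~\ref{fact:solve} and~\ref{fact:exp}, and is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:eval}
Given $U$, $t>0$ and $\zeta\in(0,1/2]$, one can compute $y\ge0$ with $\|y-\exp\{t(P_U-I)\}e_c\|_1\le\zeta$ in work $(1+\vol(U))^{1+o(1)}\polylog((2+t)/\zeta)$.
\end{lemma}

The algorithm $\alg{lexpm}(c,t,\eps)$ tries the budgets $V=1,2,4,\dots$ as follows.
\begin{enumerate}[noitemsep]
\item Set $U=\alg{select}(c,V,1/6,\eps/20)$.
\item Compute $y$ by Lemma~\ref{lem:eval} with $\zeta=\eps/20$.
\item If $1-\one^Ty\le0.9\,\eps$, return $y$.
\end{enumerate}

\section{Analysis}\label{sec:anl}

We state the main result first and prove it after four lemmas.

\begin{theorem}\label{thm:main}
Let $c$ be a node of an undirected, unweighted graph, and let $V\ge1$, $\eta\in(0,1]$ and $\xi\in(0,1/2]$. In work $V^{1+o(1)}\poly(\eta^{-1}\log(1/\xi))$, the deterministic procedure \alg{select} returns a set $U$ of volume at most $V\poly(\eta^{-1}\log(V/\xi))$ with the following property. For every $k\ge0$ and every set $S$ with $\vol(S)\le V$,
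\begin{equation}\label{eq:main}
\Pr[\tau_U\le k,\ X_k\in S]\le\eta\Pr[X_k\notin S]+\xi .
\end{equation}
Consequently, for every diffusion $x=f(P)e_c$ and every such $S$, the vector $\hat x=f(P_U)e_c$ satisfies
\begin{equation}\label{eq:mainf}
\|x-\hat x\|_1\le1-\hat x(S)\le(1+\eta)\,x(S^c)+\xi .
\end{equation}
\end{theorem}

\subsection{Localization Confines the Whole Walk}

The first lemma is where undirectedness is essential. Basu, Hermon and Peres~\cite{BHP} used Fact~\ref{fact:max} in a similar way to compare hitting and mixing times.

\begin{lemma}\label{lem:hull}
For every $S$ with $\vol(S)\le V$ there is a set $Z$ with $\vol(Z)\le W$ such that, for all $k\ge0$,
\[
\Pr[\tau_Z\le k,\ X_k\in S]\le\alpha F_Z(k)\qquad\text{and}\qquad(1-\alpha)F_Z(k)\le\Pr[X_k\notin S].
\]
\end{lemma}

\begin{proof}
The entry $(Q^j\one_S)(v)$ is the probability that a walk from $v$ is in $S$ after $j$ steps. Put $\phi=\sup_{j\ge0}Q^j\one_S$ and $Z=\{v:\phi(v)>\alpha\}$. Both $\one_S$ and $Q\one_S$ have squared norm at most $V$, since $Q$ is a contraction in $\|\cdot\|_d$. Applying Fact~\ref{fact:max} to each gives $\|\phi\|_d^2\le8V$. Hence $\vol(Z)\le8V/\alpha^2=W$.

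At time $\tau_Z$ the walk is at a node with $\phi\le\alpha$. The strong Markov property gives the first inequality. Subtracting it from $F_Z(k)$ gives the second.
\end{proof}

\subsection{Exit Probabilities Grow Slowly}

\begin{lemma}\label{lem:reg}
If $\vol(Z)\le W$ and $0\le k\le k'\le(1+\theta)k$ are integers, then
\[
(1-\alpha)F_Z(k')\le F_Z(k)+3\delta .
\]
\end{lemma}

\begin{proof}
Write $F=F_Z$. The claim is trivial if $c\notin Z$ or $k'=k$, so assume neither. Then $k\ge1/\theta\ge24J^2$.

With $D$ restricted to $Z$, the matrix $T=D^{-1/2}P[Z]D^{1/2}$ is symmetric, and its eigenvalues $\lambda_i$ lie in $[-1,1]$. Expanding in its eigenvectors and using Cauchy--Schwarz,
\[
1-F(j)=\one^TP[Z]^je_c=d_c^{-1/2}(D^{1/2}\one)^TT^je_c=\sum_ia_i\lambda_i^j,\qquad\sum_i|a_i|\le\sqrt W .
\]
The entire function $\Psi(s)=1-\sum_{\lambda_i\ne0}a_i|\lambda_i|^s$ agrees with $F$ at the positive even integers. It is bounded by $1+\sqrt W$ on $\operatorname{Re}s\ge0$.

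Round $k$ down to an even integer $a$, and $k'$ up to an even integer $b$. Then $b-a\le3(k'-k)\le3\theta b$, so $a\in[b/2,b]$. Let $p$ be the degree $J$ Taylor polynomial of $\Psi$ at $b$. Cauchy's estimate on the disc of radius $b$ gives
\[
|p-\Psi|\le(1+\sqrt W)2^{-J}\le\delta\quad\text{on }[b/2,b].
\]
Let $\Gamma$ be the maximum of $|p|$ on this interval. Markov's inequality for polynomials gives $|p'|\le4J^2\Gamma/b$ there.

We bound $\Gamma$ by the argument of Ehlich and Zeller~\cite{EZ}. Every point of the interval is within distance $2$ of an even integer in the interval. At those integers $|p|\le F(b)+\delta$, because $F$ is nonnegative and nondecreasing. So $\Gamma\le F(b)+\delta+8J^2\Gamma/b$. Since $b\ge24J^2$, we get $\Gamma\le2(F(b)+\delta)$. Therefore
\[
F(b)-F(a)\le2\delta+3\theta b\cdot\frac{8J^2}{b}\,(F(b)+\delta)=2\delta+\alpha(F(b)+\delta).
\]
It follows that $(1-\alpha)F(k')\le(1-\alpha)F(b)\le F(a)+3\delta\le F(k)+3\delta$.
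\end{proof}

\subsection{Convergence of the Spreading Procedure}

\begin{lemma}\label{lem:spread}
Let $r\ge0$ and $\rho>0$ satisfy $\|r\|_1\le B\rho$. Then $\alg{spread}(r,\rho)$ returns a set $Y$ and a relaxation $r'$ of $r$ on $Y$ such that
\[
r'\le\Lambda\rho d\ \text{ everywhere},\qquad r'\ge\rho d\ \text{ on }Y .
\]
In particular $\vol(Y)\le B$. The work is $(B+\nnz(r))^{1+o(1)}$.
\end{lemma}

\begin{proof}
We prove correctness by induction on the least $j\ge0$ with $\|r\|_1\le K^j\rho$. If $j=0$ the procedure returns at once, and $r\le\rho d$. Let $j\ge1$.

\emph{The output.} By induction, the recursive call leaves at least $K\rho d_v$ on each node $v$ of the set it returns. All those nodes are therefore in $C$ after step 2. So every relaxation made in a round is supported on that round's updated set $C$. Also $s\le\rho d$, with equality on $C$, which gives $\rho\vol(C)\le\mu$. Each phase halves the mass of $r$, so there are at most $\Lambda-1$ phases. After the last one $r\le\rho d$. Both bounds on $r'$ follow, provided that the phases end.

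\emph{A phase has at most $20\Lambda^2K$ rounds.} Let $C_i$ and $\nu_i$ be the values of $C$ and $r$ after step 2 of round $i$. Then $\nu_i$ is supported on $C_i$, and $\nu_i\le\Lambda K\rho d$ by induction. Define
\[
g_i(v)=\one^T(I-\beta P[C_i])^{-1}e_v\quad(v\in C_i),\qquad g_i(v)=0\quad(v\notin C_i).
\]
On $C_i$ we have $1\le g_i\le B^2$ and $g_i^T(I-\beta P)e_v=1$. Since $C_i\subseteq C_{i+1}$, the definition of $H_{C_i}$ gives
\begin{equation}\label{eq:gH}
g_{i+1}^TH_{C_i}e_v=g_{i+1}(v)-g_i(v)\qquad(v\in C_i).
\end{equation}
In particular $g_{i+1}\ge g_i$. Put $\varphi_i=\log_2(1+g_i)$ entrywise, so that $0\le\varphi_i\le2\Lambda$. We track the potential $\Phi_i=\varphi_i^T\nu_i$.

Jensen's inequality gives $\varphi_{i+1}^Tp\le\log_2(1+g_{i+1}^Tp)$ for every $p\ge0$ of mass at most one. We use it twice. For $p=\beta Pe_v$ with $v\in C_{i+1}$ we have $g_{i+1}^Tp=g_{i+1}(v)-1$, so $\varphi_{i+1}^T(I-\beta P)e_v\ge0$. Thus a relaxation on $C_{i+1}$ cannot increase $\varphi_{i+1}^Tr$.

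For $p=H_{C_i}e_v$ with $v\in C_i$, put $a=1+g_i(v)\ge2$ and $b=1+g_{i+1}(v)$. By~\eqref{eq:gH},
\[
1+g_{i+1}^Tp=b-a+1\le b-\frac a2\le\frac{b^2}{2a}.
\]
Hence $\varphi_{i+1}^TH_{C_i}e_v\le2\varphi_{i+1}(v)-\varphi_i(v)-1$.

The vector $\nu_{i+1}$ arises from $\nu_i$ by a sweep of $C_i$, a relaxation on $C_{i+1}$, and a removal of mass. The error $q$ of the sweep has $\varphi_{i+1}^Tq\le\|\nu_i\|_1/2$. We conclude that
\[
\Phi_{i+1}-\Phi_i\le2(\varphi_{i+1}-\varphi_i)^T\nu_i-\tfrac12\|\nu_i\|_1\le2\Lambda K\rho\,(\varphi_{i+1}-\varphi_i)^Td-\tfrac12\|\nu_i\|_1 .
\]
Suppose the phase reaches round $R$. Then $\|\nu_i\|_1>\mu/2$ for $i<R$. Summing over these $i$ and using $\Phi_R\ge0$,
\[
\frac{(R-1)\mu}{4}\le\Phi_1+2\Lambda K\rho\,\varphi_R^Td\le2\Lambda\mu+4\Lambda^2K\rho\vol(C_R)\le(2\Lambda+4\Lambda^2K)\mu .
\]
As $\Lambda,K\ge2$, this gives $R\le20\Lambda^2K$.

\emph{The work.} Let $\chi=\log_2K$, so that $K^\chi\ge B$. In a call at depth $j$, the ratio of mass to threshold is at most $B/K^j$. Only depths $j<\chi$ run any rounds, and there are at most $(20\Lambda^3K)^{j+1}$ rounds at depth $j$. Apart from the input of the call, the vectors in such a round have $O(B/K^j)$ nonzeros. The round therefore costs $(B/K^j)B^{o(1)}$ outside the recursion.

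The input of a call is scanned in its first round and on return. That input is either the original $r$ or the output of a sweep, and any such vector is handed down through at most $\chi+1$ nested calls. We charge these scans to the original input or to that sweep. The total work is at most
\[
\chi K(20\Lambda^3)^{\chi}\,(B+\nnz(r))^{1+o(1)}=(B+\nnz(r))^{1+o(1)} .\qedhere
\]
\end{proof}

\subsection{The Loss Along One Clock}

\begin{lemma}\label{lem:clock}
Suppose \alg{select} runs the clock $(M,\beta)$. Let $N$ be a sum of $M$ independent geometric variables on $\{1,2,\dots\}$ of mean $1/(1-\beta)$, independent of the walk. For every $Z$ with $\vol(Z)\le W$,
\[
(1-\alpha)\Pr[\tau_{U\cap Z}<N]\le\Pr[\tau_Z<N]+\delta .
\]
\end{lemma}

\begin{proof}
Stage $i$ ends in one of two ways. Either $\|r_i\|_1\le\delta/m$, or $\|r_i\|_1\ge\mu/2$ and, by Lemma~\ref{lem:spread}, $r_i\le\Lambda\mu d/B$. Since $2\Lambda W/B\le\alpha$, in both cases
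\begin{equation}\label{eq:thin}
r_i(Z)\le\alpha\|r_i\|_1+\delta/m .
\end{equation}

We realize the vectors $r_i$ by a stopping rule, the local rule of Lov\'asz and Winkler~\cite{LW}. After each step of the walk, end the current stage with probability $1-\beta$. Then $M$ stages take $N$ steps. Before each step taken from $v$ in stage $i$, \emph{mark} the walk with probability
\[
\pi_i(v)=\frac{r_i(v)}{u_i(v)+r_i(v)},\qquad\text{or }\pi_i(v)=1\text{ if }u_i(v)=0 .
\]
Marks do not affect the motion. Put $\Theta_i=\operatorname{diag}(1-\pi_i)$.

Suppose the unmarked walks enter stage $i$ with mass $y_{i-1}$, as they do for $i=1$. Let $a(v)$ be the expected number of visits to $v$ in this stage with no earlier mark. Then $a$ is the unique solution of $a=y_{i-1}+\beta P\Theta_ia$. We have $\Theta_i(u_i+r_i)=u_i$ and $u_i+r_i=y_{i-1}+\beta Pu_i$, so $a=u_i+r_i$. The first mark therefore falls at $v$ in stage $i$ with probability $r_i(v)$. The unmarked walks enter the next stage with mass $(1-\beta)Pu_i=y_i$, so this holds for every $i$.

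Let $\mathcal E$ be the event that the walk is marked or $\tau_Z<N$. All $u_i$ vanish outside $U$, so a walk with $\tau_U<N$ is marked. Hence $\mathcal E$ contains the event $\tau_{U\cap Z}<N$. A first mark outside $Z$ implies $\tau_Z<N$. By~\eqref{eq:thin},
\[
\Pr[\mathcal E]\le\Pr[\tau_Z<N]+\sum_ir_i(Z)\le\Pr[\tau_Z<N]+\alpha\Pr[\mathcal E]+\delta .\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
There are $m+O(\gamma^{-1}\log(W/\alpha))$ clocks. Each has at most $m$ stages, and a stage calls \alg{spread} at most $1+\log_2(m/\delta)$ times. The number of these calls is thus $\poly(\eta^{-1}\log(V/\xi))$. Each adds volume at most $B=O(V\eta^{-3}\log(2V/\eta))$ to $U$. All vectors are supported on $c$, the set $U$ and its neighbors. The bounds on volume and work now follow from Lemma~\ref{lem:spread}.

If the initial search succeeds, the walk never leaves $U$ and~\eqref{eq:main} is trivial. So assume that the component of $c$ has volume greater than $W$. Fix $S$ and take $Z$ from Lemma~\ref{lem:hull}. We claim that for all $k\ge0$,
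\begin{equation}\label{eq:claim}
F_{U\cap Z}(k)\le(1-\alpha)^{-2}F_Z(k)+8\delta .
\end{equation}

\emph{Case $k<m$.} The clock $(k+1,0)$ has $N=k+1$, and Lemma~\ref{lem:clock} gives the claim.

\emph{Case $k>W^2/\alpha$.} The set $Z$ does not contain the component of $c$, so a path of length at most $|Z|$ joins $c$ to $Z^c$. The expected number of visits to $v$ before $\tau_Z$ is at most $d_v$ times the effective resistance between $c$ and $Z^c$. Hence $\mathbb E\tau_Z\le\vol(Z)|Z|\le W^2$. So $F_Z(k)\ge1-\alpha$, and the right side of~\eqref{eq:claim} is at least one.

\emph{Case $m\le k\le W^2/\alpha$.} Take the least $j\ge1$ for which $\ell=m(1+\gamma)^j$ has $(1-\gamma)\ell\ge k$. Then
\[
(1+\gamma)\ell\le\frac{(1+\gamma)^2}{1-\gamma}\,k\le(1+4\gamma)k=(1+\theta)k .
\]
The clock of mean length $\ell$ is therefore on the list. Put $k'=\lfloor(1+\theta)k\rfloor$. By Fact~\ref{fact:geo}, $\Pr[N\le k]\le\delta$ and $\Pr[N>k']\le\delta$. Lemmas~\ref{lem:clock} and~\ref{lem:reg} give
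\[
F_{U\cap Z}(k)\le\delta+\frac{F_Z(k')+2\delta}{1-\alpha}\le\frac{F_Z(k)}{(1-\alpha)^2}+\delta\Bigl(1+\frac2{1-\alpha}+\frac3{(1-\alpha)^2}\Bigr).
\]
Since $\alpha\le1/6$, the last bracket is less than $8$. This proves~\eqref{eq:claim}.

For $\alpha\le1/6$ we also have $(1-\alpha)^{-2}\le1+3\alpha$. Splitting on whether $\tau_Z\le k$, and using Lemma~\ref{lem:hull},
\begin{align*}
\Pr[\tau_U\le k,\ X_k\in S]&\le\Pr[\tau_Z\le k,\ X_k\in S]+F_{U\cap Z}(k)-F_Z(k)\\
&\le4\alpha F_Z(k)+8\delta\ \le\ \frac{4\alpha}{1-\alpha}\Pr[X_k\notin S]+\xi .
\end{align*}
This gives~\eqref{eq:main}. Averaging over $k$ in~\eqref{eq:errS} yields $(x-\hat x)(S)\le\eta\,x(S^c)+\xi$. Adding $x(S^c)$ and using~\eqref{eq:err} yields~\eqref{eq:mainf}.\qed

\section{Work Bounds for the Exponential}\label{sec:exp}

In this section $w_k=e^{-t}t^k/k!$ and $\hat h=\exp\{t(P_U-I)\}e_c$. We first show that the sorted output follows the optimal error curve.

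\begin{theorem}\label{thm:curve}
In the setting of Theorem~\ref{thm:main}, let $t>0$. In work $V^{1+o(1)}\poly(\eta^{-1}\log((2+t)/\xi))$ one can compute a vector $y$ such that
\[
\|h-[y]_z\|_1\le(1+\eta)\,\|h-[h]_z\|_1+\xi
\]
for every $z$ for which the $z$ largest entries of $h$ lie on a set of volume at most $V$.
\end{theorem}

\begin{proof}
Run \alg{select} with $\xi/4$ in place of $\xi$, and compute $y\ge0$ with $\|y-\hat h\|_1\le\xi/4$. Let $S$ and $S'$ index the $z$ largest entries of $h$ and of $y$. Since $y(S')\ge y(S)$, we have $\hat h(S')\ge\hat h(S)-\xi/2$. Since $0\le\hat h\le h$,
\[
\|h-[y]_z\|_1\le1-\hat h(S')+\xi/4\le1-\hat h(S)+3\xi/4 .
\]
Now apply~\eqref{eq:mainf}.
\end{proof}

The volume of the large entries may be dominated by a few hubs. The next theorem charges only for edges that join two large entries.

\begin{theorem}\label{thm:work}
On an undirected, unweighted graph, for $t>0$ and $\eps\in(0,1/2]$, the algorithm \alg{lexpm} returns $y$ with $\|h-y\|_1\le\eps$. Its work is
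\[
(1+E)^{1+o(1)}\polylog((2+t)/\eps),
\]
where $E$ may be taken to be either of the following.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The number of edges with both ends in $S$, for any set $S$ with $h(S^c)\le\eps/10$.
\item The number of queries made on this input by any deterministic algorithm that computes $h$ to 1-norm error $\eps/10$ on all undirected, unweighted graphs.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:err}, an accepted $y$ has $\|h-\hat h\|_1\le0.95\eps$, and so $\|h-y\|_1\le\eps$. Conversely, $y$ is accepted whenever $\|h-\hat h\|_1\le0.85\eps$. As the budgets double, it suffices to show that this holds once $V\ge4E$. We use the following consequence of~\eqref{eq:main}: if $\vol(S_0)\le V$, then
\begin{equation}\label{eq:FU}
F_U(k)\le\tfrac76\Pr[X_k\notin S_0]+\eps/20\qquad(k\ge0).
\end{equation}

(a) Let $S_0$ consist of the nodes of $S$ with at least half of their neighbors in $S$. Then $\vol(S_0)\le4E$. Put $b_k=\Pr[X_k\notin S]$. A walk in $S\setminus S_0$ leaves $S$ in one step with probability at least $1/2$, so $\Pr[X_k\notin S_0]\le b_k+2b_{k+1}$. With $\omega_k=\min\{w_k,w_{k+1}\}$ this gives
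\[
\sum_k\omega_k\Pr[X_k\notin S_0]\le3h(S^c)\le0.3\eps .
\]

We claim that $\sum_{k\ge l}w_{k+1}\le2\sum_{k\ge l}\omega_k$ for every $l\ge0$. Let $j=\lfloor t\rfloor$. Then $\omega_k=w_k$ for $k<j$, and $\omega_k=w_{k+1}$ for $k\ge j$. This settles $l\ge j$. For $l<j$ we have $\sum_{k\ge l}\omega_k=\sum_{k\ge l}w_k-w_j$. This sum includes $w_{j-1}$ and $w_{j+1}$, each of which is at least $w_j/2$. The claim follows.

Since $F_U$ is nonnegative and nondecreasing, the claim and~\eqref{eq:FU} give
\[
\|h-\hat h\|_1=\sum_kw_{k+1}F_U(k)\le2\sum_k\omega_kF_U(k)\le0.7\eps+0.1\eps .
\]

(b) Call an edge \emph{hidden} if no neighbor query of the given algorithm returned it. Let $p$ be the probability that a walk of Poisson$(t)$ length uses a hidden edge. We show that $p\le\eps/10$.

Subdivide each hidden edge by a new node. Add $L$ further new nodes, and join all new nodes in a clique. The answers to the algorithm's queries do not change. A step from a new node reaches an old node with probability at most $2/L$. The column of the modified graph therefore has mass at least $p-2t/L$ on the new nodes. Make two such graphs with disjoint labels for the new nodes. The algorithm gives the same output on both, while their columns are at distance at least $2(p-2t/L)$. Letting $L\to\infty$ gives $p\le\eps/10$.

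Let $S_0$ consist of the nodes with at most half of their edges hidden. At most $E$ edges are not hidden, so $\vol(S_0)\le4E$. A last step taken from outside $S_0$ is hidden with probability at least $1/2$. Hence $\sum_kw_{k+1}\Pr[X_k\notin S_0]\le2p$. By~\eqref{eq:err} and~\eqref{eq:FU}, $\|h-\hat h\|_1\le7\eps/30+\eps/20$.
\end{proof}

Let $z$ be the least number of nonzeros in a vector within $\eps/10$ of $h$. In a graph of arboricity $a$, any $z$ nodes span at most $az$ edges. So \alg{lexpm} takes work $(az)^{1+o(1)}\polylog((2+t)/\eps)$. Any algorithm with error $\eps/10$, randomized or not, needs $z$ steps to list its answer. Without a bound on the arboricity we still have $E\le z^2$.

\section{Directed Networks}\label{sec:dir}

Now let $P$ be the column-stochastic matrix of a directed graph, with queries returning out-degrees and out-neighbors. The method \alg{expmimv} of~\cite{GK} evaluates the degree $N$ Taylor polynomial $T_N$ by Horner's rule, keeping $z$ entries before each product. Applied to $tP$, it is
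\[
x^{(0)}=e_c,\qquad x^{(j+1)}=\frac{tP\,[x^{(j)}]_z}{N-j}+e_c\qquad(0\le j<N).
\]
For fixed $t$, it is within a constant factor of the optimal error curve, apart from the Taylor remainder.

\begin{theorem}\label{thm:imv}
Let $P$ be column-stochastic, $t>0$ and $x=\exp\{tP\}e_c$. Then
\[
\|T_N(tP)e_c-x^{(N)}\|_1\le(e^t-1)\,\|x-[x]_z\|_1 .
\]
\end{theorem}

\begin{proof}
The untruncated iterates are $y^{(j)}=\sum_{i=0}^j\frac{(N-j)!}{(N-j+i)!}(tP)^ie_c$. Their coefficients are at most $1/i!$, so $0\le x^{(j)}\le y^{(j)}\le x$. The deleted part $q_j=x^{(j)}-[x^{(j)}]_z$ therefore has $\|q_j\|_1\le\|x-[x]_z\|_1$. Subtracting the two recurrences gives
\[
y^{(N)}-x^{(N)}=\sum_{j=0}^{N-1}\frac{(tP)^{N-j}}{(N-j)!}\,q_j .
\]
Taking norms completes the proof.
\end{proof}

For large $t$, nothing like Theorem~\ref{thm:work}(a) can hold, because a directed walk can spread out and then concentrate again.

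\begin{theorem}\label{thm:dir}
For each integer $L\ge1$ and $t=8L$, there is a family of directed graphs of out-degree at most two in which two nodes carry all but $2^{-7L}$ of $h$. Any randomized algorithm that reaches 1-norm error $2^{-L-1}$ with probability at least $2/3$ on each of them makes at least $2^L/3$ queries in expectation on one of them.
\end{theorem}

\begin{proof}
Take a complete binary tree of depth $L$, directed away from its root $c$, and two further nodes $a$ and $b$ with self-loops. In $G_0$ every leaf points to $a$. In $G_i$, for $1\le i\le2^L$, leaf $i$ points to $b$ instead. The mass outside $\{a,b\}$ is
\[
\Pr[\mathrm{Poisson}(8L)\le L]\le(8e^{-7})^L\le2^{-7L}.
\]
The columns of $G_0$ and $G_i$ are at distance at least $2^{1-L}(1-2^{-7L})>2^{-L}$, so no output is correct for both. The runs on the two graphs coincide until leaf $i$ is queried. On $G_0$, each leaf must therefore be queried with probability at least $1/3$.
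\end{proof}

\section{Conclusions \textit{\&} Future Work}

On undirected, unweighted graphs, a localized column of the exponential can be computed in work almost linear in the size of the subgraph on its large entries. The dependence on the time and on the accuracy is polylogarithmic. Any bound on localization, whether it comes from the degrees or from other structure, thus becomes a bound on work. For a given seed and budget, one set of columns serves every diffusion.

\paragraph{Smaller overhead.} The factor $V^{o(1)}$ comes from the recursion in \alg{spread} and from the deterministic solver. The large powers of the logarithms come mainly from the clocks. A practical method would have to use far fewer of them.

\paragraph{Other functions.} Theorem~\ref{thm:main} reduces any diffusion to a computation on $U$, but we have shown how to finish that computation quickly only for the exponential. Power series with coefficients of both signs are not covered, since~\eqref{eq:mainf} is obtained by averaging over walk lengths.

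\begin{thebibliography}{99}\small
\bibitem{ACL} R.~Andersen, F.~Chung and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.
\bibitem{BHP} R.~Basu, J.~Hermon and Y.~Peres. Characterization of cutoff for reversible Markov chains. \emph{Ann. Probab.} 45, 2017.
\bibitem{CS} F.~Chung and O.~Simpson. Computing heat kernel pagerank and a local clustering algorithm. arXiv:1503.03155.
\bibitem{CGLNPS} J.~Chuzhoy, Y.~Gao, J.~Li, D.~Nanongkai, R.~Peng and T.~Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. In \emph{FOCS}, 2020.
\bibitem{CDD} A.~Cohen, W.~Dahmen and R.~DeVore. Adaptive wavelet methods for elliptic operator equations: convergence rates. \emph{Math. Comp.} 70, 2001.
\bibitem{CWY} G.~Cui, Z.~Wei and M.~Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.
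\bibitem{EZ} H.~Ehlich and K.~Zeller. Schwankung von Polynomen zwischen Gitterpunkten. \emph{Math. Z.} 86, 1964.
\bibitem{GK} D.~F. Gleich and K.~Kloster. Sublinear column-wise actions of the matrix exponential on social networks. \emph{Internet Math.} 11, 2015. arXiv:1310.3423.
\bibitem{GKN} D.~F. Gleich, K.~Kloster and H.~Nassar. Localization in seeded PageRank. arXiv:1509.00016.
\bibitem{Janson} S.~Janson. Tail bounds for sums of geometric and exponential variables. \emph{Statist. Probab. Lett.} 135, 2018.
\bibitem{KG} K.~Kloster and D.~F. Gleich. Heat kernel based community detection. In \emph{KDD}, 2014.
\bibitem{LP} L.~Levine and Y.~Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. \emph{Potential Anal.} 30, 2009.
\bibitem{LXYZ} R.-H. Li, Q.~Xu, Y.~Yang and J.~Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959.
\bibitem{LW} L.~Lov\'asz and P.~Winkler. Mixing of random walks and other diffusions on a graph. In \emph{Surveys in Combinatorics}, 1995.
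\bibitem{MK} B.~Munsky and M.~Khammash. The finite state projection algorithm for the solution of the chemical master equation. \emph{J. Chem. Phys.} 124, 2006.
\bibitem{OSV} L.~Orecchia, S.~Sachdeva and N.~K. Vishnoi. Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator. In \emph{STOC}, 2012.
\bibitem{Rota} G.-C. Rota. An ``Alternierende Verfahren'' for general positive operators. \emph{Bull. Amer. Math. Soc.} 68, 1962.
\bibitem{SV} S.~Sachdeva and N.~K. Vishnoi. Approximation theory and the design of fast algorithms. arXiv:1309.4882.
\bibitem{ST} D.~A. Spielman and S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. \emph{SIAM J. Comput.} 42, 2013.
\bibitem{Starr} N.~Starr. Operator limit theorems. \emph{Trans. Amer. Math. Soc.} 121, 1966.
\bibitem{WW} J.~Weare and R.~J. Webber. Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver. arXiv:2309.17270.
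\bibitem{WY} Z.~Wei and M.~Yang. A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339.
\bibitem{TEA} R.~Yang, X.~Xiao, Z.~Wei, S.~S. Bhowmick, J.~Zhao and R.-H. Li. Efficient estimation of heat kernel PageRank for local clustering. In \emph{SIGMOD}, 2019.
\bibitem{Zhou} B.~Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918.
\end{thebibliography}

\appendix
\section{Appendix -- Proofs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Assume $r\ne0$. Let $M=I-\beta P[C]$ and $u^*=M^{-1}r\ge0$. The matrix $M^{-1}$ is nonnegative, with 1-norm at most $1/(1-\beta)$. The matrix $MD[C]=D[C]-\beta A[C]$ is symmetric and diagonally dominant, with condition number at most $2B^3$. Put
\[
\zeta=\frac{(1-\beta)\|r\|_1}{8\Lambda|C|}.
\]
By Fact~\ref{fact:solve}, within the stated work we can solve $M\tilde u=r-\zeta\one$ with every entry of the residual at most $\zeta$ in absolute value. Then $0\le r-M\tilde u\le2\zeta\one$. It follows that $\tilde u\le u^*$ and $\|u^*-\tilde u\|_1\le\|r\|_1/(4\Lambda)$.

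Let $u=\max\{\tilde u,0\}$ on $C$ and $u=0$ elsewhere, and put $r'=r-(I-\beta P)u$. If $u_v=0$, then $r'_v=r_v+\beta(Pu)_v\ge0$. If $u_v>0$, then $r'_v\ge(r-M\tilde u)_v\ge0$. So $r'$ is a relaxation on $C$. Finally, $q=u^*-u$ satisfies $0\le q\le u^*-\tilde u$, and $r'-H_Cr=(I-\beta P)q\le q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
If $c\notin U$, the vector is $e^{-t}e_c$. Otherwise put $t_1=\min\{t,\ln(3/\zeta)\}$ and $t_0=t-t_1$. Let $x=\exp\{t_0(P_U-I)\}e_c$, which is nonnegative with mass at most one. With $D$ restricted to $U$, the restriction of $x$ to $U$ is
\[
\exp\{t_0(P[U]-I)\}e_c=D^{1/2}\exp\{-t_0L\}D^{-1/2}e_c,\qquad L=I-D^{-1/2}A[U]D^{-1/2}.
\]
The matrix $L$ is positive semidefinite. For $k\ge1$, the matrix $D^{1/2}(I+t_0L/k)D^{1/2}$ is symmetric and diagonally dominant, with condition number at most $(1+2t)\vol(U)$. Changing norms costs factors polynomial in $\vol(U)$. So Facts~\ref{fact:solve} and~\ref{fact:exp} give this restriction to 1-norm error $\zeta/3$ within the stated work.

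It remains to apply $\exp\{t_1(P_U-I)\}$, which has 1-norm at most one. It multiplies the part of $x$ outside $U$ by $e^{-t_1}$. That part is zero if $t_0=0$, and otherwise $e^{-t_1}=\zeta/3$. Omitting it therefore costs at most $\zeta/3$. To the computed restriction we apply the series $e^{-t_1}\sum_j(t_1P_U)^j/j!$. Since $t_1\le\ln(3/\zeta)$, its first $O(\log(1/\zeta))$ terms leave an error of at most $\zeta/3$. Each term needs one pass over the edges at $U$. Replacing negative entries by zero does not increase the error.
\end{proof}

\end{document}
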